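\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tg}{\tilde g}

\title{A Short Proof of Acceleration and Robustness for the\\
Distributed Accelerated Stochastic Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Fallah,
G\"urb\"uzbalaban, Ozdaglar, \c{S}im\c{s}ekli and Zhu on the rate and
robustness of the distributed accelerated stochastic gradient (D-ASG)
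method. Once the strong convexity quadratic is subtracted from the
penalized objective, the method splits into two first-order recursions.
The theorem then follows by adding four one-line relations, with no matrix
inequality and no leftover quadratic form. We recover the original bound
for the whole stepsize range and every initialization, and we lower the
robustness bound by a factor of almost two for small stepsizes. The same
four relations give the guarantee for node averages and the faster rate for
quadratics. A separate short argument bounds the network effect.
\end{abstract}

\section{Introduction}

When data are spread over many devices and no central server is available,
a model must be fitted by local computation and messages between neighbors.
In the standard formulation, $N$ agents on a connected undirected graph solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x).
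\end{equation}
Agent $i$ holds $f_i$, which is $\mu$-strongly convex and has an
$L$-Lipschitz gradient. We write $\kappa=L/\mu$ and let $x_*$ be the
minimizer of $f$. Gradients are observed with error.

\begin{assumption}\label{as:noise}
At iteration $k$, agent $i$ queries a point $y_i^{(k)}$ and receives
$\nabla f_i(y_i^{(k)})+w_i^{(k)}$. Given the past, the errors
$w_1^{(k)},\dots,w_N^{(k)}$ are independent, and
\[
\E_k w_i^{(k)}=0,\qquad \E_k\|w_i^{(k)}\|^2\le\sigma^2,
\]
where $\E_k$ is the expectation conditional on the past.
\end{assumption}

With a constant stepsize $\alpha$, the distributed gradient method of
\citet{nedic} converges to a point $x^\infty$ within $\mathcal O(\alpha)$
of the optimum \citep{yuan}. Adding Nesterov momentum, as in
\citet{jakovetic}, and allowing noise gives D-ASG. The central theorem of
\citet[Theorem~7]{fallah} says that the mean squared distance of D-ASG to
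$x^\infty$ decays at the accelerated rate $1-\sqrt{\alpha\mu}$, down to an
explicit noise floor. This is the theorem we reprove.

The original proof views D-ASG as Nesterov's method on a penalized
objective. It then invokes the analysis of \citet{aybat19,aybat20}, which
rests on a solution of a parametric $3\times3$ matrix inequality in the
framework of \citet{lessard}. One could instead add noise to a direct proof
of the deterministic rate of \citet{nesterov}. The shortest such proofs we
know are of two kinds. Potential function proofs \citep{bansal,wilson,liu}
expand the square of a three-term recursion and offset part of the result
by strong convexity. Proximal-gradient proofs \citep{chambolle,beck} apply
a descent rule at a convex combination of two points, and then balance two
strong convexity corrections against a square. In both, the work lies in
matching the quadratic terms that strong convexity produces. Our proof does
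not produce these terms; see Table~\ref{tab}.

\begin{table}[h]
\centering\small
\begin{tabular}{|p{4.3cm}|p{4.6cm}|p{4.9cm}|}
\hline
Proof & Use of strong convexity & Left to verify\\ \hline
Matrix inequality \citep{fallah} & Lower bounds at the iterate and at the
minimizer & A parametric $3\times3$ matrix is positive semidefinite\\ \hline
Potential function \citep{liu} & Lower bound at the minimizer &
Regrouping of a six-term expansion, and the sign of a residual\\ \hline
Descent rule \citep{chambolle,beck} & In the descent rule and in Jensen's
inequality & The quadratic corrections combine with the right sign\\ \hline
\textbf{This paper} & Only to make one function convex &
Identical terms cancel in a sum of four lines\\ \hline
\end{tabular}
\caption{Ways of proving the one-step contraction by $1-\sqrt{\alpha\mu}$.}
\label{tab}
\end{table}

\textbf{Contributions.}
First, we prove the theorem of \citet{fallah} with its original hypotheses
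and constants (Theorem~\ref{thm:main}). The whole proof is the change of
variables in Section~\ref{sec:rates} together with Appendix~\ref{app:main}.
It quotes no convergence result. One more line improves the robustness bound.

Second, we bound the distance from $x^\infty$ to the optimum directly, so
that the guarantee relative to $x_*$ is also self-contained
(Corollary~\ref{cor:opt}). Its network term is smaller than the original one
by a factor of at least $4N\kappa$.

Third, we reuse the argument for node averages (Proposition~\ref{prop:avg})
and quadratic objectives (Proposition~\ref{prop:quad}). Neither needs the
Jordan or eigenvalue decompositions of the original analysis.

\textbf{Other related work.}
The penalized objective comes from \citet{yuan}, and its use for D-ASG from
\citet{fallah}. Subtracting the strong convexity quadratic is also a known
device \citep{cyrus,zhou,chen}. The closest work is \citet{zhou}, whose
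Lemma~1 already shows that the shift gives a squared contraction factor for
the auxiliary sequence. They use it to design faster methods, through an
interpolation inequality and a Lyapunov function containing a gradient norm.
For the classical guarantee of Nesterov's method they give the usual
unshifted proof. The fact that a gradient step is a rescaled gradient step on
the shifted function appears in \citet{briceno} and \citet{pokutta}, and the
double root behind \eqref{eq:cascade} is classical. Our comparison point in
\eqref{eq:b} is a variant of the convex combination used by
\citet{chambolle}. What we add is the way these ingredients are combined in
Lemma~\ref{lem:step}. We do not claim that the rate or the noise constant is
optimal. See \citet{gannot} and \citet{pokutta} for sharper asymptotic rates,
and \citet{mohammadi} for noise amplification. Direct studies of the fixed
point of distributed gradient descent include \citet{larsson} and
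\citet{versini}.

\textbf{Notation.}
We write $\varphi\in\mathcal S_{\mu,L}$ if $\varphi$ is $\mu$-strongly convex
with $L$-Lipschitz gradient. In that case
\begin{equation}\label{eq:class}
\tfrac\mu2\|a-b\|^2\le\varphi(a)-\varphi(b)-\ip{\nabla\varphi(b)}{a-b}
\le\tfrac L2\|a-b\|^2 .
\end{equation}
Local vectors $x_1,\dots,x_N$ are stacked as $x\in\R^{Nd}$, and $\bar x$ is
their average. The orthogonal projection $P$ is defined by
$(Px)_i=x_i-\bar x$. We set $x^*=(x_*,\dots,x_*)$ and
\[
F(x):=\sum_{i=1}^Nf_i(x_i),\qquad
\Delta:=F(0)-\min F=\sum_{i=1}^N\big(f_i(0)-\min f_i\big).
\]

\section{The Distributed Accelerated Method and Its Analysis}\label{sec:main}

\subsection{The D-ASG iteration}

The agents mix their iterates with a symmetric doubly stochastic matrix $W$
supported on the graph. We keep the spectral assumption of \citet{fallah}.

\begin{assumption}\label{as:W}
The eigenvalues of $W$ satisfy
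$1=\lambda_1^W>\lambda_2^W\ge\dots\ge\lambda_N^W>0$.
\end{assumption}

Both assumptions are in force throughout. Let $\gamma:=\lambda_2^W$ (with
$\gamma:=0$ if $N=1$) and $\calW:=W\otimes I_d$. From arbitrary
$x^{(0)},x^{(-1)}\in\R^{Nd}$, D-ASG computes
\begin{equation}\label{eq:dasg}
y^{(k)}=(1+\beta)x^{(k)}-\beta x^{(k-1)},\qquad
x^{(k+1)}=\calW y^{(k)}-\alpha\big(\nabla F(y^{(k)})+w^{(k)}\big),
\end{equation}
with parameters
\begin{equation}\label{eq:param}
0<\alpha\le\frac{\lambda_N^W}{L},\qquad
\beta=\frac{1-\sqrt{\alpha\mu}}{1+\sqrt{\alpha\mu}} .
\end{equation}
Since $\nabla F$ is Lipschitz, all iterates have finite second moments.

\subsection{Rate of Convergence and Robustness to Noise}\label{sec:rates}

Let $x^\infty$ be the minimizer of the penalized objective
\[
G(x):=F(x)+\frac1{2\alpha}\ip{x}{(I-\calW)x}.
\]
Thus $(I-\calW)x^\infty+\alpha\nabla F(x^\infty)=0$, and $x^\infty$ is the
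fixed point of the noiseless method. The second equation of \eqref{eq:dasg}
reads $x^{(k+1)}=y^{(k)}-\alpha\nabla G(y^{(k)})-\alpha w^{(k)}$. Robustness
is measured by
\[
J_\infty:=\frac1{\sigma^2N}\limsup_{k\to\infty}\E\|x^{(k)}-\E x^{(k)}\|^2 .
\]

\subsubsection{Representation by two first-order recursions}\label{sec:rep}

Put
\[
q:=\sqrt{\alpha\mu},\qquad r:=1-q,\qquad c:=1-q^2,\qquad
\ell:=1-\lambda_N^W+\alpha L .
\]
Since $0\preceq I-\calW\preceq(1-\lambda_N^W)I$, we have
$\alpha G\in\mathcal S_{q^2,\ell}$. By \eqref{eq:param},
$q^2\le\ell\le1$. Define the shifted function
\[
h(u):=\alpha\big[G(x^\infty+u)-G(x^\infty)\big]-\tfrac{q^2}2\|u\|^2 .
\]
By \eqref{eq:class} and $\ell-q^2\le c\ell$, it is convex and satisfies
\begin{equation}\label{eq:h}
h\ge h(0)=0,\qquad
0\le h(a)-h(b)-\ip{\nabla h(b)}{a-b}\le\tfrac{c\ell}2\|a-b\|^2 .
\end{equation}
Now let
\[
u_k:=x^{(k)}-x^\infty,\qquad z_k:=y^{(k)}-x^\infty,\qquad
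v_k:=u_k-ru_{k-1},
\]
and write $g_k:=\nabla h(z_k)$ and $\tg_k:=g_k+\alpha w^{(k)}$. The momentum
in \eqref{eq:param} satisfies $c(1+\beta)=2r$ and $c\beta=r^2$. Also
$\alpha\nabla G(y^{(k)})=g_k+q^2z_k$. The two equations of \eqref{eq:dasg}
therefore give
\begin{equation}\label{eq:rep}
cz_k=ru_k+rv_k,\qquad u_{k+1}=cz_k-\tg_k ,
\end{equation}
and hence
\begin{equation}\label{eq:cascade}
v_{k+1}=rv_k-\tg_k,\qquad u_{k+1}=ru_k+v_{k+1}.
\end{equation}
The gradient of $h$ drives $v$, and $v$ drives $u$.

\subsubsection{Analysis of D-ASG}

The initial error is measured by
\[
V_0:=G(x^{(0)})-G(x^\infty)+\frac1{2\alpha}\|v_0\|^2 ,
\]
which is exactly the quantity $V_{S,\alpha}(\xi_0)$ of \citet{fallah}.

\begin{theorem}\label{thm:main}
For D-ASG with parameters \eqref{eq:param} and every $k\ge0$,
\begin{equation}\label{eq:main}
\E\|x^{(k)}-x^\infty\|^2\le2\,(1-\sqrt{\alpha\mu})^k\,\frac{V_0}\mu
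+\frac{\sigma^2N\sqrt\alpha}{\mu\sqrt\mu}\big(2-\lambda_N^W+\alpha L\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:J}
J_\infty\le\hat J:=\frac{\sqrt\alpha}{\mu\sqrt\mu}\cdot
\frac{2-\lambda_N^W+\alpha L}{2-\sqrt{\alpha\mu}} .
\end{equation}
\end{theorem}

Theorem~7 of \citet{fallah} consists of \eqref{eq:main} and of \eqref{eq:J}
without the denominator $2-\sqrt{\alpha\mu}\ge1$. The proof, in
Appendix~\ref{app:main}, treats the two recursions in \eqref{eq:cascade}
separately. In the first, $\|v_k\|^2$ is multiplied by $r^2$, although only
$r$ is needed. The spare factor pays for the input $v_{k+1}$ to the second.

Adding the distance from $x^\infty$ to $x^*$ gives a bound with bias,
variance and network terms.

\begin{corollary}\label{cor:opt}
In the setting of Theorem~\ref{thm:main},
\[
\E\|x^{(k)}-x^*\|^2\le4\,(1-\sqrt{\alpha\mu})^k\,\frac{V_0}\mu
+\frac{2\sigma^2N\sqrt\alpha}{\mu\sqrt\mu}\big(2-\lambda_N^W+\alpha L\big)
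+\frac{4\kappa L\Delta\,\alpha^2}{(1-\gamma)^2}.
\]
\end{corollary}

Corollary~8 of \citet{fallah} has $N(2\kappa+3)^2$ in place of $\kappa$ in
the last term, and it also requires $\alpha\le1/(L+\mu)$.

For the node average, the variance term decreases with $N$. This is the only
result that uses independence of the noise across agents.

\begin{proposition}\label{prop:avg}
Assume in addition that $\alpha\le1/(L+\mu)$ and $x^{(0)}=x^{(-1)}=0$. Let
$\bar V_0:=f(0)-f(x_*)+\frac\mu2\|x_*\|^2$ and
$K:=12\Delta+4\sigma^2N\sqrt{\alpha/\mu}$. Then
$\E\|\bar x^{(k)}-x_*\|^2\le B_k$ for all $k\ge0$, where
\[
B_k:=\Big(1-\frac{\sqrt{\alpha\mu}}2\Big)^k\frac{2\bar V_0}\mu
+\frac{2\sigma^2\sqrt\alpha}{\mu\sqrt\mu\,N}
\Big(1+\frac{\sqrt{\alpha\mu}}2\Big)(1+\alpha L)
+\frac{226\,\kappa^2K\alpha}{N(1-\gamma)^2}.
\]
For every agent $i$, we also have
$\E\|x_i^{(k)}-x_*\|^2\le2B_k+2K\alpha/(1-\gamma)^2$.
\end{proposition}

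This gives Proposition~10 of \citet{fallah}, with the value $C_0=2K$ for the
constant left unspecified there.

\subsection{The Quadratic Case}

The proof of Theorem~\ref{thm:main} uses $h(ta)\le t\,h(a)$ for $t\in[0,1]$.
For quadratics we have $h(ta)=t^2h(a)$ instead, and this squares the rate.

\begin{proposition}\label{prop:quad}
In the setting of Theorem~\ref{thm:main}, suppose that every $f_i$ is
quadratic and $\alpha\mu<1$. Then
\[
\big(\E\|x^{(k)}-x^\infty\|^2\big)^{1/2}\le(1-\sqrt{\alpha\mu})^k
\Big(\|x^{(0)}-x^\infty\|+k\sqrt{\tfrac{2\alpha V_0}{1-\alpha\mu}}\Big)
+\sigma\sqrt{N\hat J}.
\]
\end{proposition}

The squared bias is thus $\mathcal O(k^2(1-\sqrt{\alpha\mu})^{2k})$, as in
Appendix~C of \citet{fallah}. Here the constant does not depend on the
spacing of the eigenvalues of the iteration matrix.

\section{Conclusion}

After a shift of the objective, the rate and robustness of D-ASG follow from
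smoothness, ordinary convexity and the expansion of one square. The
underlying inequality holds for each realization of the gradient error, so it
also covers the biased recursion of the node averages. We have considered only
the constant parameters \eqref{eq:param}. We have not revisited the criterion
of \citet{fallah} for general momentum, their exact variance formulas for
quadratics, their extension to unbounded variance, or their multistage method.
The last would require control of $V_0$ across restarts that change the
penalized objective.

\appendix

\section{An Intermediate Result}

The next lemma replaces the estimate of \citet{yuan} used in the original
analysis. It is not needed for Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:net}
For every $\alpha>0$,
\[
\|Px^\infty\|^2\le\frac{2L\Delta\,\alpha^2}{(1-\gamma)^2},\qquad
\|x^\infty-x^*\|^2\le\kappa\,\|Px^\infty\|^2 .
\]
\end{lemma}

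\begin{proof}
Let $e=x^\infty-x^*$ and $p=\nabla F(x^*)$. Then $Pe=Px^\infty$, and $Pp=p$
because $\nabla f(x_*)=0$. By \eqref{eq:class},
$\min F\le F(x^*-p/L)\le F(x^*)-\|p\|^2/(2L)$. Since $F(x^*)\le F(0)$, this
gives $\|p\|^2\le2L\Delta$. The fixed point equation and the monotonicity of
$\nabla F$ yield
\[
(1-\gamma)\|Pe\|^2\le\ip{e}{(I-\calW)e}=-\alpha\ip{\nabla F(x^\infty)}{e}
\le-\alpha\ip{p}{e}\le\alpha\|p\|\,\|Pe\| ,
\]
which proves the first claim. The points $x^\infty$ and $x^*+Pe$ have the same
penalty, and $x^\infty$ minimizes $G$. Hence $F(x^\infty)\le F(x^*+Pe)$, and
\eqref{eq:class} gives
\[
F(x^*)+\ip pe+\tfrac\mu2\|e\|^2\le F(x^\infty)\le F(x^*+Pe)
\le F(x^*)+\ip pe+\tfrac L2\|Pe\|^2 .\qedhere
\]
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:rates}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first prove a deterministic one-step inequality for
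\[
U_k:=h(u_k)+\tfrac r2\|v_k\|^2+\tfrac{q^2}2\|u_k\|^2 .
\]

\begin{lemma}\label{lem:step}
Suppose that \eqref{eq:h}--\eqref{eq:cascade} hold, where $\tg_k$ is an
arbitrary vector, and let $g_k=\nabla h(z_k)$. Then
\begin{equation}\label{eq:step}
U_{k+1}\le rU_k+r\ip{g_k-\tg_k}{v_k}-\ip{g_k}{\tg_k}
+\tfrac{1+\ell}2\|\tg_k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Convexity and $h(0)=0$ give $h(ta)\le t\,h(a)$ for $t\in[0,1]$. We have
\begin{align}
h(u_{k+1})\le c\,h(z_k-\tg_k/c)
&\le c\,h(z_k)-\ip{g_k}{\tg_k}+\tfrac\ell2\|\tg_k\|^2,\label{eq:a}\\
c\,h(z_k)-r\ip{g_k}{v_k}\le c\,h(ru_k/c)&\le r\,h(u_k),\label{eq:b}\\
\tfrac12\|v_{k+1}\|^2
&=\tfrac{r^2}2\|v_k\|^2-r\ip{\tg_k}{v_k}+\tfrac12\|\tg_k\|^2,\label{eq:c}\\
\tfrac{q^2}2\|u_{k+1}\|^2
&\le\tfrac{rq^2}2\|u_k\|^2+\tfrac q2\|v_{k+1}\|^2.\label{eq:d}
\end{align}
Line \eqref{eq:a} uses $t=c$ and then the upper bound in \eqref{eq:h}.
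Line \eqref{eq:b} uses the tangent at $z_k$, evaluated at
$z_k-rv_k/c=ru_k/c$, and then $t=r/c=1/(1+q)$. Line \eqref{eq:c} is the square
of $v_{k+1}=rv_k-\tg_k$. Line \eqref{eq:d} is convexity of $\|\cdot\|^2$
applied to $qu_{k+1}=r(qu_k)+qv_{k+1}$, where $r+q=1$. (If $c=0$, then $r=0$
and $h\equiv0$, so \eqref{eq:a} and \eqref{eq:b} hold trivially with their
middle terms omitted.) The sum of the four lines is \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Assumption~\ref{as:noise}, $\E_k\tg_k=g_k$ and
$\E_k\|\tg_k\|^2\le\|g_k\|^2+\alpha^2\sigma^2N$. Since $\ell\le1$,
Lemma~\ref{lem:step} gives
\[
\E_kU_{k+1}\le rU_k+\nu,\qquad \nu:=\tfrac{1+\ell}2\,\alpha^2\sigma^2N .
\]
As $U_0=\alpha[G(x^{(0)})-G(x^\infty)]+\frac r2\|v_0\|^2\le\alpha V_0$, we
obtain
\begin{equation}\label{eq:U}
\tfrac{q^2}2\,\E\|u_k\|^2\le\E U_k\le r^k\alpha V_0+\nu/q .
\end{equation}
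Multiplying by $2/q^2=2/(\alpha\mu)$ gives \eqref{eq:main}. Since
$\E\|x^{(k)}-\E x^{(k)}\|^2\le\E\|u_k\|^2$, the original robustness bound
follows as well.

For the improvement \eqref{eq:J}, multiply \eqref{eq:d} by $r$ and use
$\frac r2\|v_{k+1}\|^2\le U_{k+1}-\frac{q^2}2\|u_{k+1}\|^2$. This gives
\[
\tfrac{q^2}2\|u_{k+1}\|^2\le r^2\,\tfrac{q^2}2\|u_k\|^2+qU_{k+1}.
\]
By \eqref{eq:U}, it follows that
$\limsup_k\E\|u_k\|^2\le2\nu/(q^2(1-r^2))=\sigma^2N\hat J$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:opt}}

Apply \eqref{eq:main} and Lemma~\ref{lem:net} to the right side of
$\|x^{(k)}-x^*\|^2\le2\|x^{(k)}-x^\infty\|^2+2\|x^\infty-x^*\|^2$.\qed

\subsection{Proof of Proposition~\ref{prop:avg}}

As in \citet{fallah}, we treat the averages as a perturbed centralized method.
The saving is that $U_k$ already controls the disagreement between the agents.

\textbf{Disagreement.}
Expanding $G$ around its minimizer and using the strong convexity of $F$ gives
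\[
h(u)\ge\tfrac12\ip{u}{(I-\calW)u}\ge\tfrac{1-\gamma}2\|Pu\|^2 .
\]
With the zero initialization,
\[
V_0=G(0)-G(x^\infty)+\tfrac\mu2\|x^\infty\|^2
\le2\big[G(0)-G(x^\infty)\big]\le2\Delta .
\]
So \eqref{eq:U} gives $\E U_k\le\alpha(2\Delta+\sigma^2N\sqrt{\alpha/\mu})$.
By Lemma~\ref{lem:net} and $\alpha L\le1$,
\begin{equation}\label{eq:R}
\E\|Px^{(k)}\|^2\le\frac{4\,\E U_k}{1-\gamma}+2\|Px^\infty\|^2
\le R:=\frac{K\alpha}{(1-\gamma)^2}.
\end{equation}
Since $Px^{(-1)}=0$, Minkowski's inequality gives
$\E\|Py^{(k)}\|^2\le(1+2\beta)^2R\le9R$ for all $k\ge0$.

\textbf{Averages.}
Averaging \eqref{eq:dasg} over the agents gives
$\bar y^{(k)}=(1+\beta)\bar x^{(k)}-\beta\bar x^{(k-1)}$ and
\[
\bar x^{(k+1)}=\bar y^{(k)}-\alpha\nabla f(\bar y^{(k)})-b_k-\alpha\bar w^{(k)},
\qquad
b_k:=\frac\alpha N\sum_{i=1}^N
\big(\nabla f_i(y_i^{(k)})-\nabla f_i(\bar y^{(k)})\big).
\]
Here $b_k$ is determined by the past, $\E\|b_k\|^2\le9\alpha^2L^2R/N$, and
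$\E_k\|\bar w^{(k)}\|^2\le\sigma^2/N$. Repeat Section~\ref{sec:rep} for the
averages, with $(f,x_*,\alpha L)$ in place of $(G,x^\infty,\ell)$. For the rest
of this proof, $u_k,v_k,g_k,U_k$ denote the resulting quantities. Then
$\tg_k=g_k+b_k+\alpha\bar w^{(k)}$ and $U_0\le\alpha\bar V_0$.

Set $\bar\nu:=(1+\alpha L)\alpha^2\sigma^2/(2N)$. Lemma~\ref{lem:step} and
$\alpha L\le1$ give
\[
\E_kU_{k+1}\le rU_k+\bar\nu+\ip{b_k}{g_k+b_k-rv_k}
=rU_k+\bar\nu-\E_k\ip{b_k}{v_{k+1}} .
\]
By Young's inequality,
$-\ip{b_k}{v_{k+1}}\le\theta U_{k+1}+\|b_k\|^2/(2\theta r)$ for any $\theta>0$.
Take $\theta=q/(2+q)$, so that $1/(1-\theta)=1+q/2$. Since
$(1+q/2)r\le1-q/2$,
\[
\E U_{k+1}\le\Big(1-\frac q2\Big)\E U_k+\Big(1+\frac q2\Big)\bar\nu
+\frac{(1+q/2)^2}{qr}\cdot\frac{9\alpha^2L^2R}N .
\]
Iterating and multiplying by $2/q^2$, we get
\[
\E\|\bar x^{(k)}-x_*\|^2\le\Big(1-\frac q2\Big)^k\frac{2\bar V_0}\mu
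+\frac{4(1+q/2)\bar\nu}{q^3}+\frac{9(2+q)^2}{1-q}\cdot\frac{\kappa^2R}N .
\]
The condition $\alpha\le1/(L+\mu)$ implies $q^2\le1/2$, so
$9(2+q)^2/(1-q)\le226$ and the right side is at most $B_k$. The bound for
agent $i$ follows from \eqref{eq:R} and
$\|x_i^{(k)}-x_*\|^2\le2\|\bar x^{(k)}-x_*\|^2+2\|Px^{(k)}\|^2$.\qed

\section{Proof for Quadratic Objectives}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
Now $h$ is a quadratic form. The middle terms of \eqref{eq:a} and \eqref{eq:b}
therefore equal $h(u_{k+1})/c$ and $r^2h(u_k)/c$. Let
$E_k:=h(u_k)/c+\frac12\|v_k\|^2$. Add the second inequality of \eqref{eq:a},
the first inequality of \eqref{eq:b}, and \eqref{eq:c}. Taking expectations as
in the proof of Theorem~\ref{thm:main} gives $\E E_{k+1}\le r^2\,\E E_k+\nu$.
Since $E_0\le\alpha V_0/c$,
\[
\big(\E\|v_j\|^2\big)^{1/2}\le r^j\sqrt{2\alpha V_0/c}+\sqrt{2\nu/(1-r^2)} .
\]
By \eqref{eq:cascade}, $u_k=r^ku_0+\sum_{j=1}^kr^{k-j}v_j$. Minkowski's
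inequality now yields
\[
\big(\E\|u_k\|^2\big)^{1/2}\le r^k\Big(\|u_0\|+k\sqrt{2\alpha V_0/c}\Big)
+\frac1q\sqrt{\frac{2\nu}{1-r^2}},
\]
and the last term equals $\sigma\sqrt{N\hat J}$.
\end{proof}

\end{document}
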